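# How Close to Minimax Must a Bilevel Problem Be to Be Easy? Algorithm Design and Tight Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax optimization is the special case of bilevel optimization in which the outer and inner objectives satisfy $f+g=0$, and it is provably cheaper than the general case. We ask how far $f+g$ can move from zero before this advantage is lost. We study $L$-smooth nonconvex-strongly-convex problems with inner strong convexity $\mu$, condition number $\kappa=L/\mu$ and initial gap $\Delta$. We suppose that $\nabla_y(f+g)$ is bounded by $b$ and is $\delta$-Lipschitz.

For quadratic inner problems we find two thresholds, both sharp up to constants. If $\delta\lesssim\mu$ or $b\lesssim\epsilon/\sqrt\kappa$, a new algorithm named ZS-BiO finds an $\epsilon$-stationary point at the minimax cost $\widetilde{\mathcal O}(\sqrt\kappa L\Delta/\epsilon^2)$. In the second case there is an additive term of at most $\widetilde{\mathcal O}(\kappa^{5/2})$. If both thresholds are exceeded, every deterministic algorithm needs $\Omega(\kappa^{5/2}\delta\Delta/\epsilon^2)$ oracle calls, which is tight up to logarithms. Thus a constant-factor change in $b$ can multiply the complexity by $\kappa^2$.

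The upper bounds extend to non-quadratic inner problems, and the main lower bound extends up to an arbitrarily small power.

## 1 Introduction

Bilevel optimization models a leader who anticipates the best response of a follower, as in hyperparameter optimization, meta-learning and Stackelberg games. It takes the form

$$\min_{x\in\mathbb R^p}\ \Phi(x):=f(x,y^*(x))\qquad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^q}g(x,y),\tag{1}$$

where $g(x,\cdot)$ is strongly convex. When $f=-g$, problem (1) is the minimax problem $\min_x\max_yf(x,y)$.

Ji [1] proved that bilevel optimization is harder than minimax optimization, and attributed the gap to the mismatch between $f$ and $g$. That comparison concerns the two extremes of no mismatch and arbitrary mismatch. Many problems lie in between, for example adversarial training in which the attacker optimizes a surrogate of the defender's loss. The same thesis suggests a way to measure the distance: its analysis of finite-sum MAML assumes a uniform bound on the gradient discrepancy between the inner and outer losses. Applying such a measure to (1) raises two questions.

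1. *How large a mismatch can be tolerated while keeping the complexity of minimax optimization?*
2. *Beyond that level, does the complexity grow gradually or does it jump?*

Let $\nabla_y(f+g)$ be bounded by $b$ and $\delta$-Lipschitz. Since $y^*$ is $\kappa$-Lipschitz, the mismatch can change $\nabla\Phi$ by $\kappa b$ and the curvature of $\Phi$ by $\kappa^2\delta$. A perturbation argument therefore suggests the tolerances $b\lesssim\epsilon/\kappa$ and $\delta\lesssim L/\kappa^2$. We show that the true tolerances are larger, by factors of $\sqrt\kappa$ and $\kappa$, and that the complexity jumps at both.

**Table 1.** Oracle calls needed for $\|\nabla\Phi(x)\|\le\epsilon$ when $g$ is quadratic, omitting logarithms. Every entry of the last column has a matching lower bound. Here $\zeta>0$ is any fixed number.

| Regime | Hypergradient descent | Optimal complexity (this paper) |
|---|---|---|
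| $\delta\lesssim\mu$ | $\kappa^{3/2}L\Delta/\epsilon^2$ | $\kappa^{1/2}L\Delta/\epsilon^2$ |
| $\delta\gtrsim\mu$, $\ b\lesssim\epsilon/\kappa$ | $\kappa^{5/2}\delta\Delta/\epsilon^2$ | $\kappa^{1/2}L\Delta/\epsilon^2$ |
| $\delta\gtrsim\mu$, $\ \epsilon\kappa^{\zeta-1}\lesssim b\lesssim\epsilon/\sqrt\kappa$ | $\kappa^{5/2}\delta\Delta/\epsilon^2$ | $(\kappa^{1/2}L\Delta+\kappa^{5/2}\delta b^2/\mu)/\epsilon^2$ |
| $\delta\gtrsim\mu$, $\ b\gtrsim\epsilon/\sqrt\kappa$ | $\kappa^{5/2}\delta\Delta/\epsilon^2$ | $\kappa^{5/2}\delta\Delta/\epsilon^2$ |

**Main Contributions.** We first observe that the zero-sum part of $\Phi$ is strongly convex along the directions in which $y^*$ is very sensitive. These are the directions in which the mismatch is amplified. ZS-BiO uses this convexity to absorb the mismatch, and improves on the general bilevel guarantee by a factor of up to $\kappa^2$.

We then prove matching lower bounds for all deterministic algorithms, including those that use Hessian- and Jacobian-vector products. The usual hard instances do not apply, because a chain with $T$ links has gradients $\sqrt T$ times larger than those of one link, which violates the bound $b$. We replace the chain by a tree that acts as a counter and switches finished parts off.

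### Related Works

**Complexity of bilevel optimization.** Nonasymptotic rates for (1) were given in [2] and improved in [1]. With the other parameters constant, the best deterministic bounds in the literature known to us are $\widetilde{\mathcal O}(\kappa^{7/2}\epsilon^{-2})$ and, for zero-respecting algorithms, $\Omega(\kappa^{5/2}\epsilon^{-2})$ [7]. The latter strengthens [6]. The stochastic first-order case is studied in [8, 9]. These results do not exploit closeness to a zero-sum problem.

**Minimax and nearly zero-sum problems.** Nonconvex-strongly-concave minimax problems have complexity $\widetilde\Theta(\sqrt\kappa L\Delta/\epsilon^2)$ [3, 4, 5]. The closest work in spirit is [10], which computes Nash equilibria of monotone near-zero-sum games by linearizing the non-zero-sum part and calling a minimax solver. We use that idea together with the proximal scheme of [3]. Our problem is nonconvex, and the mismatch is amplified through the best response. Our estimates have the form of relative smoothness [13] with the additive slack of an inexact oracle [14].

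**Lower-bound techniques.** We borrow the zero-chain method, its treatment of negative coordinates and the rotation argument from [11]. A smooth indicator of the current link appears in [12]. Inner quadratic chains of length $\sqrt\kappa$ appear in [5], and amplification through $y^*$ is used in [1, 7].

### Organization of the Paper

Section 2 defines the problem class. Sections 3 and 4 present and analyze ZS-BiO. Section 5 gives the lower bounds, and Section 6 discusses optimality. All proofs are in the appendices.

## 2 Definitions and Assumptions

**Assumption 1.** The gradients $\nabla f$ and $\nabla g$ are $L$-Lipschitz, and $g(x,\cdot)$ is $\mu$-strongly convex. The derivatives $\nabla_y^2g$ and $\nabla_x\nabla_yg$ are $\rho$-Lipschitz. Moreover, $\Phi(0)-\inf\Phi\le\Delta$.

The case $\rho=0$ is the quadratic $g$ subclass of [1].

**Assumption 2 (Mismatch).** Let $h=f+g$. Then $\|\nabla_yh\|\le b$ everywhere, and $\nabla_yh$ is $\delta$-Lipschitz in $(x,y)$.

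Since $\nabla h$ is $2L$-Lipschitz, we take $\delta\le2L$. Choosing $\delta=2L$ leaves only the constraint $b$. If $b=0$, then (1) is a minimax problem. Throughout, we assume $L\Delta\ge\epsilon^2$ and write

$$\kappa=\frac L\mu,\qquad \nu=\delta+\frac{b\rho}{\mu},\qquad L_\Phi=8\kappa^2(\mu+\nu).$$

**Definition 1 (Complexity Measure).** An oracle call takes $(x,y,v)$ and returns $f$, $g$, $\nabla f$, $\nabla g$, $\nabla_y^2g\,v$ and $\nabla_x\nabla_yg\,v$ at $(x,y)$. The complexity of an algorithm is the worst-case number of calls, over all dimensions and instances, that it needs to output $x$ with $\|\nabla\Phi(x)\|\le\epsilon$.

The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in the problem parameters, $1/\epsilon$ and $\|y^*(0)\|$.

## 3 Nearly Zero-Sum Bilevel Optimization Algorithm: ZS-BiO

We split $\Phi=\Phi_0+\Phi_1$ into a zero-sum part and a mismatch part:

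$$\Phi_0(x)=-g(x,y^*(x)),\qquad \Phi_1(x)=h(x,y^*(x)).$$

We measure distance by the movement of both players, using the metric

$$D(x,x')=\big(19L\|x'-x\|^2+\mu\|y^*(x')-y^*(x)\|^2\big)^{1/2}.$$

The following proposition is the basis of the algorithm.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. For any $x,x'$, let $d=x'-x$ and $e=y^*(x')-y^*(x)$. Then*

$$\Phi_0(x')\ge\Phi_0(x)+\langle\nabla\Phi_0(x),d\rangle-\tfrac L2\|d\|^2+\tfrac\mu2\|e\|^2,\tag{2}$$

$$|\Phi_1(x')-\Phi_1(x)-\langle\nabla\Phi_1(x),d\rangle|\le(L+\nu)\|d\|^2+\nu\|e\|^2,\tag{3}$$

$$|\Phi_1(x')-\Phi_1(x)-\langle\nabla_xh(x,y^*(x)),d\rangle|\le L\|d\|^2+b\|e\|.\tag{4}$$

The last term of (2) absorbs the last term of (3) when $\nu\lesssim\mu$. It also absorbs the last term of (4), at a cost of order $b^2/\mu$. When $b\lesssim\epsilon/\sqrt\kappa$, this cost is below the progress $\epsilon^2/L$ of one minimax step. These two comparisons give the two thresholds.

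Accordingly, ZS-BiO linearizes $\Phi_1$ in one of two ways:

$$\text{Option I: }\ a(x)=\nabla\Phi_1(x),\qquad\text{Option II: }\ a(x)=\nabla_xh(x,y^*(x)).$$

A *game step* $\mathrm{Step}(\bar x,u)$ approximately solves the minimax problem

$$\min_x\max_y\ -g(x,y)+\langle a(u),x\rangle+10L\|x-\bar x\|^2\tag{5}$$

and returns any $u^+$ such that

$$\|\nabla\Phi_0(u^+)+20L(u^+-\bar x)+a(u)\|\le\eta.\tag{6}$$

**Algorithm 1 (ZS-BiO).** Set $x_0=0$, $\tau=\epsilon/(60\sqrt L)$, $\eta=\epsilon/(200\kappa)$ and $S=\lceil\log_2\kappa\rceil$.

1. *Search.* For $k=0,1,\dots$, let $x_{k+1}=\mathrm{Step}(x_k,x_k)$ and estimate $D(x_k,x_{k+1})$ within $\tau/4$. When the estimate is at most $3\tau/4$, stop and set $\bar x=u_0=x_k$ and $u_1=x_{k+1}$.
2. *Refinement under Option I.* For $j=1,\dots,S$, let $u_{j+1}=\mathrm{Step}(\bar x,u_j)$. Return $u_{S+1}$.
3. *Refinement under Option II.* Start from $x=u_1$ and repeat the following. Compute $G$ with $\|G-\nabla\Phi(x)\|\le\epsilon/8$. If $\|G\|\le7\epsilon/8$, return $x$. Otherwise set $x\leftarrow x-\frac{\epsilon}{2L_\Phi}\frac G{\|G\|}$.

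Under Option II, the search stage uses no second-order information.

## 4 Convergence Analysis for ZS-BiO

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\nu\le\mu/16$, then ZS-BiO with Option I has complexity $\widetilde{\mathcal O}(\sqrt\kappa L\Delta/\epsilon^2)$.*

*(ii) If $b\le\epsilon/(600\sqrt\kappa)$, then ZS-BiO with Option II has complexity*

$$\widetilde{\mathcal O}\Big(\frac{\sqrt\kappa L\Delta}{\epsilon^2}+\frac{\kappa^{5/2}(\mu+\nu)}{\epsilon^2}\cdot\frac{b^2}{\mu}\Big).$$

*The second term is absent if, in addition, $b\le\epsilon/(2\kappa)$.*

*(iii) In all cases, line 3 alone, started from $0$, has complexity $\widetilde{\mathcal O}(\kappa^{5/2}(\mu+\nu)\Delta/\epsilon^2)$.*

Part (iii) is the standard guarantee for hypergradient descent with accelerated inner solvers, and is included for comparison. Part (ii) says that the bilevel price is paid only on a gap of $b^2/\mu$ rather than $\Delta$. For quadratic $g$, its second term is $\widetilde{\mathcal O}(\kappa^{5/2})$.

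Part (i) has a counterpart in the strongly-convex-strongly-convex class of [1].

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\nu\le\mu/16$, and $\Phi$ is $\mu_x$-strongly convex with $\mu_x\le L$. Then $\widetilde{\mathcal O}(L/\sqrt{\mu_x\mu})$ calls suffice to find $x$ with $\Phi(x)-\inf\Phi\le\epsilon$.*

This is the optimal minimax rate. It is a factor $\sqrt\kappa$ below the lower bound of [1] for unrestricted mismatch.

## 5 Lower Bounds for Nearly Zero-Sum Bilevel Optimization

**Theorem 2.** *For every integer $K\ge2$ there is a constant $C$, depending only on $K$, with the following property. Let $\kappa\ge C$ and $L\Delta\ge C\epsilon^2$. Under Assumptions 1 and 2, every deterministic algorithm has complexity at least:*

*(a) $\dfrac{\kappa^{5/2}\delta\Delta}{C\epsilon^2}$, if $\delta\ge C\mu$ and $b\ge C\epsilon/\sqrt\kappa$;*

*(b) $\dfrac{\kappa^{5/2}\delta}{C\epsilon^2}\cdot\dfrac{b^2}{\mu}$, if $\delta\ge C\mu$ and $C\epsilon\kappa^{\frac1{2K}-1}\le b\le\epsilon/\sqrt\kappa$;*

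*(c) $\dfrac{\kappa^{5/2}\mu\Delta}{C\epsilon^2}\Big(\dfrac{b\rho}{\mu^2}\Big)^{1-\frac1{2K+1}}$, if $\dfrac{b\rho}{\mu^2}\ge C\kappa^{\frac1{2K}}$, $b\ge C\epsilon/\sqrt\kappa$ and $\epsilon\rho\le L^2$.*

*The instances in (a) and (b) have quadratic $g$. Those in (c) have constant $\nabla_yh$.*

### Proof Sketch of Theorem 2

The complete proof is in Appendix B.

**Step 1 (construct a counter).** We index coordinates by the nodes of an ordered tree. A node is unlocked once more than half of its children are finished. As its own coordinate advances, its subtree is faded out and the next subtree is faded in. The weights on each level sum to at most one, which keeps the gradient small however many nodes there are.

**Step 2 (construct the inner problem).** Each node receives a quadratic chain. It amplifies the node's coordinate by up to $\Theta(\kappa)$ and takes $\Theta(\sqrt\kappa)$ calls to cross.

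**Step 3 (assemble the instances).** The convexity in (2) limits the decrease available inside one top-level subtree to order $b^2/\mu$. Passing to the next subtree uses a weakly coupled coordinate and spends order $\epsilon^2/L$ of the gap. When $b\gtrsim\epsilon/\sqrt\kappa$, a constant fraction of $\Delta$ can therefore be placed inside the subtrees.

**Steps 4 and 5 (bound the hypergradient and count calls).** The hypergradient exceeds $\epsilon$ until the last top-level node is unlocked. Before that happens, a constant fraction of all the chains must be crossed one after another.

## 6 Optimality and Discussion

**Optimality for the quadratic $g$ subclass.** Zero-respecting first-order methods need $\Omega(\sqrt\kappa L\Delta/\epsilon^2)$ calls on nonconvex-strongly-concave minimax problems [4, 5]. Those instances are quadratic in $y$ with bilinear coupling. Hence they have $b=\delta=\rho=0$, and their Hessian- and Jacobian-vector products are differences of gradients. The rotation argument in Appendix B extends the bound to deterministic algorithms. Together with Theorems 1 and 2(a, b), this gives Table 1.

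**Size of the jumps.** Let $\delta=2L$, $\rho=0$ and $L\Delta/\epsilon^2\ge\kappa^2$. As $b$ grows from $\epsilon/(600\sqrt\kappa)$ to $C\epsilon/\sqrt\kappa$, the exponent of $\kappa$ rises from $1/2$ to $5/2$, and it does not rise further. Equivalently, a given mismatch is essentially free down to accuracy $\epsilon\asymp b\sqrt\kappa$ and costs the full bilevel price below it. For larger $b$, raising $\delta$ from $\mu/16$ to $C\mu$ raises the exponent from $1/2$ to $3/2$.

**Optimality for general $g$.** Above the thresholds, Theorem 2(a) matches Theorem 1(iii) whenever $b\rho/\mu\lesssim\delta$. When $b\rho/\mu$ dominates and the hypotheses of Theorem 2(c) hold, the bounds match up to the factor $(\nu/\mu)^{1/(2K+1)}$, where $K$ is arbitrary.

**What is not covered.** The additive term in Theorem 1(ii) is not shown to be tight when $b$ is within a factor $\kappa^{o(1)}$ of $\epsilon/\kappa$, or when $b\rho/\mu$ dominates $\delta$. The threshold in $b\rho/\mu$ is located only up to a factor $\kappa^{o(1)}$. We prove no lower bound for randomized algorithms.

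## 7 Summary of Contributions

We determined how large a mismatch between the two levels is compatible with the complexity of minimax optimization. The tolerance is polynomially larger than a perturbation argument predicts, and the complexity jumps once it is exceeded. Stochastic oracles and the nearly cooperative case $f\approx g$ are natural next questions.

## Appendix A: Proofs for Sections 3 and 4

### A.1 Supporting Lemma

Let $J(x)$ be the Jacobian of $y^*$. With all derivatives evaluated at $(x,y^*(x))$, implicit differentiation gives $J^\top=-\nabla_x\nabla_yg\,[\nabla_y^2g]^{-1}$ and $\|J\|\le\kappa$. It also gives

$$\nabla\Phi_0=-\nabla_xg,\qquad\nabla\Phi_1=\nabla_xh+J^\top\nabla_yh,\qquad\nabla\Phi=\nabla_xf+J^\top\nabla_yh.\tag{7}$$

We use two known facts.

- An $L$-smooth, $\mu$-strongly convex function can be minimized with $\widetilde{\mathcal O}(\sqrt{L/\mu})$ gradients [15].
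- The saddle point of an $L'$-smooth, $\mu_1$-strongly-convex-$\mu_2$-strongly-concave function can be found with $\widetilde{\mathcal O}(L'/\sqrt{\mu_1\mu_2})$ gradients [3, 16].

In both, the hidden factor is polylogarithmic in the condition numbers and in the ratio of the initial to the final distance.

**Lemma 1.** *The three gradients in (7) are $L_\Phi$-Lipschitz. At points of polynomially bounded norm, $y^*$, $a$ and $\nabla\Phi$ can be computed to inverse-polynomial accuracy with $\widetilde{\mathcal O}(\sqrt\kappa)$ calls. The same holds for a game step whose inputs and exact solution are polynomially bounded.*

*Proof.* As functions of $(x,y)$, the matrix $\nabla_x\nabla_yg\,[\nabla_y^2g]^{-1}$ is $(2\kappa\rho/\mu)$-Lipschitz, and its product with $\nabla_yh$ is $2\kappa\nu$-Lipschitz. The map $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz. Hence each gradient in (7) has Lipschitz constant at most $2\kappa(2L+2\kappa\nu)\le L_\Phi$.

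The first fact computes $y^*(x)$. It also solves the system $\nabla_y^2g\,v=\nabla_yh$, whose solution has norm at most $b/\mu$. By the Lipschitz bounds above, errors are amplified only polynomially in (7). Finally, (5) is $21L$-smooth, $19L$-strongly convex and $\mu$-strongly concave, so the second fact yields (6). ∎

### A.2 Proof of Proposition 1

Write $y=y^*(x)$ and $y'=y^*(x')$. By strong convexity and smoothness,

$$g(x',y')+\tfrac\mu2\|e\|^2\le g(x',y)\le g(x,y)+\langle\nabla_xg(x,y),d\rangle+\tfrac L2\|d\|^2,$$

which is (2).

Next, $h(x',y)-h(x,y)$ differs from $\langle\nabla_xh(x,y),d\rangle$ by at most $L\|d\|^2$. Since $|h(x',y')-h(x',y)|\le b\|e\|$, we obtain (4).

For (3), note that $h(x',y')-h(x',y)$ differs from $\langle\nabla_yh(x,y),e\rangle$ by at most $\delta(\|d\|^2+\|e\|^2)$. The gradient $\nabla_yg$ vanishes at both $(x,y)$ and $(x',y')$, so its Taylor expansion at $(x,y)$ gives

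$$\|\nabla_y^2g(x,y)\,(e-J(x)d)\|\le\rho(\|d\|^2+\|e\|^2).$$

Thus $|\langle\nabla_yh(x,y),e-J(x)d\rangle|\le\frac{b\rho}\mu(\|d\|^2+\|e\|^2)$. Adding the three errors and using (7) proves (3). ∎

### A.3 Proof of Theorem 1

Let $B(x',x)=\Phi_1(x')-\Phi_1(x)-\langle a(x),x'-x\rangle$. Using (3) in case (i) and (4) in case (ii), we have

$$|B(x',x)|\le\tfrac1{16}D(x,x')^2+\gamma.\tag{8}$$

In case (i), $\gamma=0$. In case (ii), $\gamma=4b^2/\mu\le\tau^2/25$, because $b/\sqrt\mu\le\tau/10$.

For a center $\bar x$, let $\Xi=\Phi_0+10L\|\cdot-\bar x\|^2$. By (2),

$$\Xi(x')\ge\Xi(x)+\langle\nabla\Xi(x),x'-x\rangle+\tfrac12D(x,x')^2.\tag{9}$$

**Step 1: the search stage.** Let $d=x_{k+1}-x_k$ and $D=D(x_k,x_{k+1})$. Apply (9) with $\bar x=x'=x_k$ and $x=x_{k+1}$, and use (6). This gives

$$\Phi_0(x_{k+1})-\Phi_0(x_k)+\langle a(x_k),d\rangle\le-\tfrac12D^2-10L\|d\|^2+\eta\|d\|\le-\tfrac12D^2+\frac{\eta^2}{40L}.$$

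Adding (8), we obtain

$$\Phi(x_{k+1})\le\Phi(x_k)-\tfrac7{16}D^2+\gamma+\frac{\eta^2}{40L}.\tag{10}$$

Note that $\eta\le0.3\sqrt L\tau$. If the search does not stop at step $k$, then $D\ge\tau/2$, so $\Phi$ drops by at least $(\frac7{64}-\frac1{25}-\frac1{400})\tau^2\ge\tau^2/16$. Hence the search stops after $\mathcal O(L\Delta/\epsilon^2)$ game steps, with $D(u_0,u_1)\le\tau$.

By (10), every search step has $D^2\le3(\Delta+\tau^2)$, and this also holds for the exact solution of (5). The refinement steps are bounded in Steps 2 and 3. So all points have polynomially bounded norm, and Lemma 1 applies throughout.

**Step 2: refinement under Option I.** Let $D_j=D(u_j,u_{j+1})$. Adding (9) in both orders and using (6), we get for $j\ge1$

$$D_j^2\le\langle a(u_{j-1})-a(u_j),u_{j+1}-u_j\rangle+2\eta\|u_{j+1}-u_j\|.$$

The inner product equals $B(u_{j+1},u_j)+B(u_j,u_{j-1})-B(u_{j+1},u_{j-1})$. By (8) and the triangle inequality for $D$, it is at most $\frac3{16}(D_j^2+D_{j-1}^2)$. The last term is at most $\frac1{16}D_j^2+\eta^2/L$. Therefore $D_j\le\frac12D_{j-1}+2\eta/\sqrt L$, and

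$$D_j\le2^{-j}D_0+4\eta/\sqrt L.\tag{11}$$

By (6) and Lemma 1,

$$\|\nabla\Phi(u_{j+1})+20L(u_{j+1}-\bar x)\|\le\eta+L_\Phi D_j/\sqrt{19L}.\tag{12}$$

We have $\|u_{S+1}-\bar x\|\le\sum_{j\le S}D_j/\sqrt{19L}$. Also $D_0\le\tau$, $L_\Phi\le9\kappa L$ and $S+1\le2\kappa$. Substituting (11) into (12) gives

$$\|\nabla\Phi(u_{S+1})\|\le13\sqrt L\tau+53\kappa\eta<\epsilon.$$

This proves (i).

**Step 3: refinement under Option II.** Let $y_j=y^*(u_j)$. The function $\psi=h(\cdot,y_1)-h(\cdot,y_0)$ is $4L$-smooth and satisfies $|\psi|\le b\|y_1-y_0\|\le\tau^2/10$. Hence $\|\nabla\psi\|^2\le8L(\psi-\inf\psi)\le1.6L\tau^2$.

Since $\nabla_xf(u_1,y_1)=\nabla\Phi_0(u_1)+a(u_1)$, inequality (6) gives

$$\|\nabla_xf(u_1,y_1)\|\le\eta+22L\|u_1-u_0\|+\|\nabla\psi(u_0)\|\le7\sqrt L\tau\le\epsilon/8.$$

Add (2) and (4) at $u_1$, and use $\frac\mu2\|e\|^2-b\|e\|\ge-\frac{b^2}{2\mu}$. For every $x$ we obtain

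$$\Phi(u_1)-\Phi(x)\le\tfrac\epsilon8\|x-u_1\|+\tfrac{3L}2\|x-u_1\|^2+\frac{b^2}{2\mu}.\tag{13}$$

Each step in line 3 has length $s=\epsilon/(2L_\Phi)\le\epsilon/(16L)$. It decreases $\Phi$ by at least $\frac34\epsilon s-\frac12L_\Phi s^2=\frac12\epsilon s$.

Let $R_0=2b^2/(\mu\epsilon)$, and suppose that the total path length ever exceeds $R_0$. When it first does, its value $R$ satisfies $R\le R_0+s\le\epsilon/(12L)$. Then (13) gives $\frac12\epsilon R\le\frac14\epsilon R+\frac{b^2}{2\mu}$, so $R\le R_0$, a contradiction.

Thus line 3 takes at most $R_0/s=4L_\Phi b^2/(\mu\epsilon^2)$ steps, and its output is $\epsilon$-stationary by the stopping rule. If $\kappa b\le\epsilon/2$, then $\|\nabla\Phi(u_1)\|\le5\epsilon/8$ by (7), and no step is taken. This proves (ii).

For (iii), each step decreases $\Phi$ by at least $\epsilon^2/(4L_\Phi)$, so there are at most $4L_\Phi\Delta/\epsilon^2$ steps. ∎

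### A.4 Proof of Corollary 1

The inexact accelerated proximal point method [17, Theorem 3.1] minimizes a $\mu_x$-strongly convex $\Phi$ using $\widetilde{\mathcal O}(\sqrt{L/\mu_x})$ subproblems of the form $\min_x\Phi(x)+10L\|x-\bar x\|^2$. Each has a polynomially bounded center and needs only inverse-polynomial accuracy.

To solve one subproblem, set $u_0=\bar x$ and iterate $u_{j+1}=\mathrm{Step}(\bar x,u_j)$ under Option I, with $\eta$ inverse-polynomially small. Inequality (10) bounds $D_0$ polynomially. By (11) and (12), logarithmically many game steps then make the gradient of the strongly convex subproblem as small as required. ∎

## Appendix B: Proof of Theorem 2

In this appendix, $\lesssim$ hides constants that depend only on $K$.

### Step 1: construct the counter

Fix two $C^\infty$ functions whose derivatives have compact support.

- The function $\theta$ equals $0$ for $|t|\le\frac12$ and equals $\pi/2$ for $|t|\ge1$.
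- The function $\sigma$ is nondecreasing with $|\sigma|\le1$. It vanishes for $|t|\le\frac14$, and $\sigma'\ge1$ for $\frac12\le|t|\le1$.

Let $\Gamma=\sin^2\theta$, $P=\max|\Gamma'|$, $A=2(P^2+8P)$ and $\alpha=A^{-2}$.

Take an ordered tree with leaves at level $1$ and root at level $I+1$. Each node of level $k+1$ has $m_k\ge2$ children, and $|u|$ denotes the level of $u$. Choose energies $E_k>0$ and length scales $\lambda_k>0$ such that

$$E_{k+1}=Am_kE_k,\qquad\lambda_{k+1}\ge B_k:=\sqrt{m_k}\,\lambda_k.$$

Each non-root node $u$ has an input $s_u\in\mathbb R$ and an output $t_u\in\mathbb R$. Give $u$ an independent random bit with mean $\Gamma(t_u)$. Walk down from the root, always moving to the first child whose bit is $0$, and stop if there is none. Let $\Omega_u(t)$ be the probability that this walk visits $u$.

Define the gate of a leaf by $G_u=1$, and the gate of a node of level $k+1$ by

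$$G_u=\Gamma\Big(\frac1{m_k}\sum_{v\text{ child of }u}\Gamma(t_v)\Big).$$

The counter is

$$Q(s,t)=\sum_{u\ne\text{root}}E_{|u|}\Big[\Omega_{\mathrm{parent}(u)}\,\sigma(t_u)+\alpha\,\Omega_uG_u\sin s_u\Big].$$

Write $Q=W_1+\dots+W_I$. The piece $W_k$ collects the $\sigma$-terms of level $k$ and the sine terms of level $k+1$. The piece $W_1$ also contains the sine terms of the leaves.

**Lemma 2.** *If some child of the root has $|\xi|<1$, then there is a node $u$ with $|\xi_u|<1$ and $\frac{\partial}{\partial\xi_u}Q(\xi,\xi)\ge\frac\alpha2E_{|u|}$.*

*Proof.* From the root, move to the first child $u$ with $|\xi_u|<1$. Repeat from $u$ as long as $|\xi_u|\le\frac12$ and $u$ has a child with $|\xi|<1$. Let $u$ be the final node, let $k=|u|$, and let $v$ be its parent. By construction, $\Omega_v=1$. Therefore

$$\frac{\partial Q}{\partial\xi_u}=E_k\sigma'(\xi_u)+\alpha E_k\Omega_uG_u\cos\xi_u+\Gamma'(\xi_u)\,\mathcal R,$$

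where $\mathcal R$ is the derivative of $Q$ with respect to $\Gamma(t_u)$. The first two terms are nonnegative.

If $|\xi_u|\le\frac12$, then $\Gamma'(\xi_u)=0$ and $\Omega_u=G_u=1$. The claim follows from the second term.

Otherwise $\sigma'(\xi_u)\ge1$, and we bound $\mathcal R$. The gate $G_v$ contributes at most $\alpha E_{k+1}P/m_k=PE_k/A$. The remaining dependence is through $\Omega_{u'}$ for nodes $u'$ of levels $l\le k$. Each such $\Omega_{u'}$ has a coefficient in $Q$ of size at most $2E_l/A$.

The derivative of $\Omega_{u'}$ is a difference of two conditional probabilities. On one level these derivatives therefore have absolute values summing to at most $2$. Since $\sum_{l\le k}E_l\le2E_k$, we get $|\Gamma'(\xi_u)\mathcal R|\le P(P+8)E_k/A=E_k/2$. ∎

**Lemma 3.** *For every level $k$, every direction $d$ and $0\le j\le3$,*

$$\sum_{|u|=k}\big|\nabla^j\Omega_u(t)[d,\dots,d]\big|\lesssim\|d\|^j,$$

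*with a constant independent of the size of the tree.*

*Proof.* Let $\psi(\vartheta)=\bigotimes_u(\cos\vartheta_u,\sin\vartheta_u)$. For a vector $\varepsilon$ of independent uniform signs,

$$\langle\psi(\vartheta),\psi(\vartheta')\rangle=\prod_u\cos(\vartheta_u-\vartheta_u')=\mathbb E\,e^{\mathrm i\langle\varepsilon,\vartheta-\vartheta'\rangle}.$$

Differentiating $j$ times in each argument gives $\|\nabla^j\psi[d,\dots,d]\|^2=\mathbb E\langle\varepsilon,d\rangle^{2j}\le15\|d\|^{2j}$. By polarization, the first three derivatives of $\psi$ have dimension-free bounds. The same is true of the coordinatewise map $t\mapsto\theta(t)$, and hence of $\varphi(t)=\psi(\theta(t))$.

The squared entries of $\varphi$ are the probabilities of the bit patterns. Visits to distinct nodes of one level are disjoint events. Hence $\Omega_u=\|\Pi_u\varphi\|^2$ for mutually orthogonal coordinate projections $\Pi_u$. The Leibniz rule and the Cauchy–Schwarz inequality finish the proof. ∎

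### Step 2: construct the inner problem

Let $n=\lfloor\sqrt\kappa/21\rfloor$. Let $Z$ be the Laplacian of the path on $3n$ vertices, and let $H=2\mu\,\mathrm{Id}+\frac L{16}Z$. Let $e_{\rm in}$ and $e_{\rm out}$ be the unit-norm indicator vectors of the first and the last $n$ vertices.

The constant vector is an eigenvector of $H$ with eigenvalue $2\mu$. All other eigenvalues are at least $\frac L{16}\cdot\frac4{9n^2}\ge12\mu$. Both indicator vectors have inner product $1/\sqrt3$ with the unit constant vector. It follows that

$$\omega_{\rm in}:=\mu\langle e_{\rm in},H^{-1}e_{\rm in}\rangle\quad\text{and}\quad\omega_{\rm out}:=\mu\langle e_{\rm out},H^{-1}e_{\rm in}\rangle\quad\text{lie in }[\tfrac1{12},\tfrac14].$$

Give each non-root node variables $x_u\in\mathbb R$ and $y_u\in\mathbb R^{3n}$, and a coupling $0<c_u\le L/8$. Define

$$g_0(x,y)=\sum_u\Big[\tfrac12y_u^\top Hy_u-c_ux_u\langle e_{\rm in},y_u\rangle\Big],\qquad s_u=\frac{\langle e_{\rm in},y_u\rangle}{\omega_{\rm in}\lambda_{|u|}},\qquad t_u=\frac{\langle e_{\rm out},y_u\rangle}{\omega_{\rm out}\lambda_{|u|}}.$$

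The function $g_0$ is $L/2$-smooth and $2\mu$-strongly convex in $y$. At its minimizer in $y$,

$$s_u=t_u=\xi_u:=\frac{c_ux_u}{\mu\lambda_{|u|}},\qquad-g_0=\frac{\mu\omega_{\rm in}}2\sum_u\lambda_{|u|}^2\xi_u^2.\tag{14}$$

From now on, each $W_k$ is viewed as a function of $y$.

Call a function *$k$-tame* if its $j$-th derivative is $\lesssim B_k^{-j}$ for $j=0,1,2$ and its third derivative is $\lesssim\sqrt{m_k}\,B_k^{-3}$. Tameness is preserved by products and by composition with $\Gamma$.

**Lemma 4.** *The function $W_k/(m_kE_k)$ is $k$-tame.*

*Proof.* Along a unit direction in $y$, the rates of change satisfy $\sum_u\lambda_{|u|}^2(\dot s_u^2+\dot t_u^2)\le144$.

Fix a node $v$ of level $k+1$, and average $\sigma(t_u)$ or $\Gamma(t_u)$ over its children. The first derivative of this average is $\lesssim1/(\sqrt{m_k}\lambda_k)$. Its $j$-th derivative is $\lesssim1/(m_k\lambda_k^j)$ for $j=2,3$. So these averages and $G_v$ are $k$-tame. The function $\sin s_v$ is $k$-tame because $\lambda_{k+1}\ge B_k$.

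Thus $W_k/(m_kE_k)$ is a sum of $k$-tame functions with weights $\Omega_v$, apart from the leaf sine terms when $k=1$. These weights depend only on levels above $k$, whose scales are at least $B_k$. Lemma 3 and the Leibniz rule now give the claim for this sum. In the same way, the sum of the leaf sine terms has $j$-th derivative $\lesssim E_1\lambda_1^{-j}$, which is within the required bounds. ∎

### Step 3: assemble the instances

Take $m_k=m$ and $\lambda_{k+1}=m\lambda_k$ for $k\le K$. Take $m_k=M$ and $\lambda_{k+1}=\sqrt M\lambda_k$ for $K<k\le2K$. On these levels, let $c_u=L/8$.

In case (b), let $I=2K$ and $N=1$. In cases (a) and (c), add a top level $I=2K+1$ with $m_I=N$ and $c_u=L/(8M^{K/2})$.

Set $\lambda_1=\epsilon/(Lm^K)$ and $E_1=64\epsilon\lambda_1/(\alpha\kappa)$. Then

$$\frac{E_k}{\lambda_k}=\frac{64A^{k-1}}\alpha\cdot\frac\epsilon\kappa\,M^{(k-K-1)_+/2},\qquad\frac{E_k}{\lambda_k^2}=\frac{64A^{k-1}}\alpha\,\mu\,m^{(K+1-k)_+}.\tag{15}$$

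Let $R(y)=\sum_{k\le2K}W_k$. In case (b), let $V=0$. In the other cases, move the top piece $W_I$ to the outer variable by setting $V(x)=E_I\sum_{|u|=I}\sigma(\xi_u)$. Lemma 4 and (15) give

$$\|\nabla R\|\lesssim\frac\epsilon\kappa\max\{\sqrt m,M^{K/2}\},\quad\|\nabla^2R\|\lesssim\mu m^K,\quad\|\nabla^2V\|\lesssim\frac{L\kappa}{M^K},\quad|Q|\lesssim\frac{NM^K\epsilon^2}{\kappa L}.\tag{16}$$

Choose constants $C_1$, $C_2$ and $C$ sufficiently large, in that order, and set the widths as follows.

| Case | $m$ | $M$ | $N$ |
|---|---|---|---|
| (a) | $\lfloor(\delta/C_1\mu)^{1/K}\rfloor$ | $\lceil(C_1\kappa)^{1/K}\rceil$ | $\lfloor L\Delta/(C_2\epsilon^2)\rfloor$ |
| (b) | $\lfloor(\delta/C_1\mu)^{1/K}\rfloor$ | $\lfloor(\kappa b/C_1\epsilon)^{2/K}\rfloor$ | $1$ |
| (c) | $\lfloor(b\rho/C_1\mu^2)^{2/(2K+1)}\rfloor$ | $\lceil(C_1\kappa)^{1/K}\rceil$ | $\lfloor L\Delta/(C_2\epsilon^2)\rfloor$ |

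The hypotheses ensure that every $m_k$ is at least $2$. By (16), $\|\nabla^2V\|\le L/4$ and $|Q|\le\Delta$. In case (b), the second bound uses $b^2/\mu\le\epsilon^2/L\le\Delta$.

**Cases (a) and (b).** Let $g=g_0$, $h=-R(y)-V(x)$ and $f=h-g$. Since $\sqrt m\le\kappa^{1/(2K)}$, the bounds (16) give $\|\nabla R\|\le b$ and $\|\nabla^2R\|\le\delta/8\le L/4$. So $f$ is $L$-smooth and Assumption 2 holds.

**Case (c).** Here the counter is placed inside the inner problem. Add scalar inner variables $w_1,\dots,w_{2K}$. Let $b'=b/\sqrt{2K}$ and $U_k=W_k/b'$. Fix a compactly supported $C^\infty$ function $\chi$ with $\chi(t)=t$ on $[-1,1]$. Define

$$g=g_0+\mu\sum_{k\le2K}\big(w_k^2+F_k\big),\qquad F_k=U_k^2-2B_k\chi(w_k/B_k)U_k,$$

and let $h=-b'\sum_kw_k-V(x)$ and $f=h-g$. The gradient of $h$ in the inner variables is constant and has norm $b$.

Let $r=\kappa b/\epsilon\ge C\sqrt\kappa$ and $\beta_k=m_kE_k/(b'B_k)$. Since $\epsilon\rho\le L^2$, we have $b\rho/\mu^2\le r\kappa\le r^3$, and so $\sqrt m\le r^{3/5}$. By (15),

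$$\beta_k\lesssim\max\{\sqrt m,M^{K/2}\}/r,$$

which is as small as we wish when $C$ is large. By Lemma 4, both $U_k/(\beta_kB_k)$ and $F_k/(\beta_kB_k^2)$ are $k$-tame. This has three consequences.

- We have $\|\nabla^2F_k\|\lesssim\beta_k$. Hence $g$ is $3L/4$-smooth and $\mu$-strongly convex in $(y,w)$, and $f$ is $L$-smooth.
- We have $\mu\|\nabla^3F_k\|\lesssim\mu\sqrt{m_k}E_k/(b\lambda_k^2)\lesssim(\mu^2/b)\max\{m^{K+1/2},\sqrt M\}$. By the choice of $m$ and the hypothesis on $b\rho/\mu^2$, the Hessian of $g$ is $\rho$-Lipschitz.
- We have $|U_k|<B_k$, so $w_k^2+F_k=(w_k-U_k)^2$ near $w_k=U_k$. Hence the inner gradient vanishes when $y$ minimizes $g_0$ and $w_k=U_k(y)$. This point is the inner solution, and $g=g_0$ there.

In all three cases, (14) now gives

$$\Phi(x)=\frac{\mu\omega_{\rm in}}2\sum_u\lambda_{|u|}^2\xi_u^2-Q(\xi,\xi).$$

In particular, $\Phi(0)=0$ and $\Phi\ge-\Delta$. So Assumptions 1 and 2 hold.

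### Step 4: bound the hypergradient from below

Suppose that the $x$-coordinate of the last child of the root is zero. Let $u$ be the node given by Lemma 2, and let $k=|u|$. By (15), $\alpha E_k\ge\mu\lambda_k^2$. Therefore

$$-\frac{\partial\Phi}{\partial x_u}\ge\frac{c_u}{\mu\lambda_k}\Big(\frac{\alpha E_k}2-\frac{\mu\lambda_k^2}4\Big)\ge\frac{c_u}\mu\cdot\frac{\alpha E_k}{4\lambda_k}\ge2\epsilon.\tag{17}$$

On the top level of cases (a) and (c), the factor $M^{K/2}$ in (15) cancels the one in $c_u$.

### Step 5: count the oracle calls

We track a set of *revealed* coordinates, which initially contains only the $w_k$, if present. A node is *finished* once all of $y_u$ is revealed. It is *enabled* once all earlier siblings of the node and of its ancestors are finished. It is *ready* if it is enabled and either is a leaf or has more than half of its children finished.

Each call updates the revealed set as follows.

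- Every ready node that is not yet open is *opened*. This reveals $x_u$ and the first $n$ coordinates of $y_u$.
- Every previously opened, unfinished node has one more coordinate of $y_u$ revealed. If this is coordinate $2n+1$, all of $y_u$ is revealed.

We claim that if a query $(x,y,v)$ is supported on the revealed set, then the answer is supported on the updated set. For $g_0$ this holds because $H$ is tridiagonal. For $V$ it holds because $\sigma'(0)=0$.

For the $W_k$, note that every unfinished node has $t_u=0$ at the query. So $\sigma(t_u)$ and $\Gamma(t_u)$ vanish on a neighborhood of the query. On that neighborhood, $\Omega_u=0$ unless $u$ is enabled. Also $G_u=0$ for an internal node with at most half of its children finished. Hence the $W_k$ locally depend only on outputs of finished nodes and inputs of ready nodes. The claim follows for their derivatives of every order, and thus also for the $F_k$.

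A leaf is finished at least $n$ calls after it is enabled. Siblings are enabled one after another, and a parent waits for more than half of its children. By induction, a node of level $k$ is finished at least $n\prod_{l<k}(m_l/2)$ calls after it is enabled. Since $m_I-1\ge m_I/2$, the last child of the root is still unopened after

$$T=\Big\lfloor n\prod_{k\le I}\frac{m_k}2\Big\rfloor\gtrsim\sqrt\kappa\,m^KM^KN$$

calls. Substituting the widths from Step 3 gives the three bounds in Theorem 2. By (17), they hold for every algorithm whose queries and output are supported on revealed coordinates.

Finally, consider any deterministic algorithm that makes at most $T$ calls. Enlarge both dimensions by $2T+1$, and let $y$ denote all inner variables. For matrices $X,Y$ with orthonormal columns, set

$$g'(x,y)=g(X^\top x,Y^\top y)+\mu\|y-YY^\top y\|^2,\qquad h'(x,y)=h(X^\top x,Y^\top y),\qquad f'=h'-g'.$$

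This instance satisfies the same assumptions, and its objective is $\Phi(X^\top x)$.

Choose each column when its coordinate is revealed, orthogonal to all earlier columns and to all query vectors so far, including the current ones. Choose the remaining columns at the end, orthogonal to the output as well. Then each rotated query is supported on previously revealed coordinates. By the claim, each answer depends only on columns that have been fixed by the end of that call, so the construction is consistent.

The rotated output vanishes at the last child of the root. By (17), its hypergradient has norm at least $2\epsilon$. ∎
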